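# Ego-Network Encodings of Strongly Regular Graphs from a Single Edge Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly regular graphs are a standard test for structural encodings in graph learning. Alvarez-Gonzalez, Kaltenbrunner and Gómez stated which of their parameters can be detected by IGEL, an encoding of distances and degrees in ego-networks. This work proves their theorem, as an exact characterization, by counting the edges that leave one neighborhood. The proof uses no auxiliary lemma and treats all depths above one together. It also covers disconnected graphs, where the original argument fails. Separately, a pair of nine-vertex graphs shows that IGEL on its own is not always as expressive as the Weisfeiler-Lehman (1-WL) test.

## 1 Introduction

Message-passing graph neural networks distinguish no more graphs than the 1-WL test [1, 2]. One way past this limit is to supply structural features as input. The IGEL encoding of Alvarez-Gonzalez, Kaltenbrunner and Gómez [3] does so with a histogram of the distances and degrees around each vertex.

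The main theorem of [3], its Theorem 1, describes what these histograms detect in a strongly regular graph. Its proof bounds the diameter by two, shows that encodings stabilize at the diameter, and then evaluates depths one and two. However, the diameter bound is false for some graphs in the scope of the theorem, such as two disjoint triangles. We review this proof and related results in Appendix A.

In this work, we drop both preliminary steps and ask only whether the degree plus one divides the number of vertices. If it does, every ego-network is a clique. If it does not, every ego-network of depth at least two is the whole graph. The encoding can be read off in either case.

## 2 IGEL: Distances and Degrees in Ego-Networks

Graphs $G=(V,E)$ are finite, simple and non-empty, with $n=|V|$. We write $d_G(v)$ for degree and $l_G(u,v)$ for distance, which is infinite between different components. The ego-network $\mathcal E_v^\alpha$ is the subgraph induced by the vertices at distance at most $\alpha$ from $v$. Double braces denote multi-sets, in which $x^r$ stands for $r$ copies of $x$.

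The IGEL encoding [3] of $v$ at depth $\alpha\ge1$ is

$$e_v^\alpha=\{\!\{\,(l_G(u,v),\ d_{\mathcal E_v^\alpha}(u)) : u\in \mathcal E_v^\alpha\,\}\!\}.$$

Degrees are thus measured inside the ego-network. The encoding of $G$ is $\{\!\{e_v^\alpha:v\in V\}\!\}$, and $G_1\equiv^\alpha_{\mathrm{IGEL}}G_2$ means that two graphs have the same encoding.

The 1-WL test first colors each vertex by its degree. In every round, it then recolors each vertex by its current color together with the multi-set of its neighbors' colors. It distinguishes two graphs if their color histograms differ in some round.

## 3 Theoretical Findings: What Does IGEL Distinguish?

First, we correct the comparison between IGEL and 1-WL. Second, and independently, we prove the main theorem.

**— Relationship to 1-WL.** Lemma 1 of [3] asserts that IGEL, at a suitable depth, distinguishes every pair of graphs that 1-WL distinguishes. That assertion is false, although it holds when IGEL supplies the initial colors for refinement. Both statements below are proved in Appendix B.

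**Lemma 1.** *There are two connected graphs on nine vertices that 1-WL distinguishes and that have equal IGEL encodings at every depth.*

**Lemma 2.** *For every $\alpha\geq1$, color refinement started from the colors $e_v^\alpha$ is strictly more expressive than 1-WL.*

**— Expressivity on strongly regular graphs.** As in [3], the definition does not require connectivity.

**Definition 1.** An $\mathrm{SRG}(n,d,\beta,\gamma)$ is a $d$-regular graph on $n$ vertices in which two distinct vertices have $\beta$ common neighbors if they are adjacent, and $\gamma$ otherwise. For edgeless graphs, where $\beta$ is unconstrained, we set $\beta=0$.

**Theorem 1.** *Let $G_i$ be an $\mathrm{SRG}(n_i,d_i,\beta_i,\gamma_i)$ for $i=1,2$. Then*

$$G_1\equiv^1_{\mathrm{IGEL}}G_2\iff(n_1,d_1,\beta_1)=(n_2,d_2,\beta_2),$$

*and, for every $\alpha\ge2$,*

$$G_1\equiv^\alpha_{\mathrm{IGEL}}G_2\iff(n_1,d_1)=(n_2,d_2).$$

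*In particular, if $n$, $d$ and $\beta$ agree, no depth distinguishes the graphs, whatever $\gamma_1$ and $\gamma_2$ are.*

*Proof.* Take a vertex $v$ of an $\mathrm{SRG}(n,d,\beta,\gamma)$, and let $S$ consist of $v$ and its $d$ neighbors. Each neighbor of $v$ has $\beta+1$ neighbors in $S$, so

$$e_v^1=\{\!\{(0,d),\ (1,\beta+1)^d\}\!\}.\tag{1}$$

Each vertex outside $S$ has $\gamma$ neighbors in $S$. Counted from either end, the number of edges leaving $S$ is therefore

$$t=d(d-\beta-1)=(n-d-1)\gamma.\tag{2}$$

Now let $\alpha\ge2$.

— *If $d+1$ divides $n$,* then $t$ is a multiple of both $d$ and $d+1$ by (2), hence of $d(d+1)$. Since $0\le t\le d^2$, we get $t=0$. So $\mathcal E_v^\alpha$ has vertex set $S$.

— *Otherwise* $\gamma>0$, because $\gamma=0$ would make "equal or adjacent" an equivalence relation with classes of size $d+1$. So every vertex outside $S$ is at distance two from $v$, and $\mathcal E_v^\alpha$ is the whole graph.

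In both cases no edge leaves $\mathcal E_v^\alpha$, so all its degrees equal $d$, and

$$e_v^\alpha=\{\!\{(0,d),\ (1,d)^d,\ (2,d)^s\}\!\},\qquad s=\begin{cases}0&\text{if } d+1\mid n,\\ n-d-1&\text{otherwise.}\end{cases}\tag{3}$$

The encoding of the graph consists of $n$ copies of (1) or of (3). The former determines, and is determined by, $(n,d,\beta)$. The latter determines, and is determined by, $(n,d)$. ∎

**Remark 1.** In a non-complete SRG, (2) gives $\gamma=d(d-\beta-1)/(n-d-1)$. Depth one therefore recovers all four parameters, and the extension of IGEL proposed in [3, Appendix E.1] is not needed to detect $\gamma$.

## 4 Conclusions

One edge count determines the IGEL encoding of every strongly regular graph, connected or not. The encoding records exactly $(n,d,\beta)$ at depth one and exactly $(n,d)$ at every larger depth. On general graphs, IGEL and 1-WL are incomparable, while color refinement started from IGEL features is strictly stronger than 1-WL.

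## A Relation with Previous Works

**The original proof.** The closest argument is [3, Appendix E]. Formula (1), and formula (3) with $\alpha=2$ and $s=n-d-1$, are due to its authors. They rely on a diameter bound proved by cases on $\gamma$ (their Lemma 4) and on a stabilization statement (their Lemma 5). Our proof uses neither. The theorem is elementary, so the saving is modest: two lemmas and the reduction to $\alpha\le2$ give way to one count. An extended version of [3] appeared as [4]. Our numbering and comparison refer to [3], and we have not checked the proofs in [4].

The original argument is also incomplete. A disjoint union of two or more copies of $K_{d+1}$ is an $\mathrm{SRG}(n,d,d-1,0)$ for $d\ge1$. It has no vertices at distance two, contrary to the depth-two formula in [3].

Bounding the diameter of each component does not close this gap. For example, compare two disjoint copies of $K_4$ with the 8-cycle together with its four long diagonals. Both graphs are 3-regular on eight vertices, with components of diameter at most two, yet depth two distinguishes them. One must show that no *strongly regular* graph can play the role of the second graph. The divisibility case of our proof does exactly this.

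**Strongly regular graphs.** Identity (2) and its double-counting proof are classical; see [5, equation (2)] or [6, Proposition 4.6]. So is the fact that $\gamma=0$ forces a disjoint union of cliques. The divisibility criterion follows quickly from these facts, and we claim no priority for it. Our contribution is its use to prove Theorem 1 directly and in full.

**Other encodings.** Li et al. [7] show the limits of distance encodings on distance-regular graphs. Zhang et al. [8, Theorem C.58] show that shortest-path refinement distinguishes two connected distance-regular graphs exactly when their distance layers differ in size. This parallels the connected case of (3). ELENE [9] refines IGEL with relative degrees and edge-level ego-networks. None of these results is used here.

## B IGEL and 1-WL Are Incomparable

*Proof of Lemma 1.* Let $P_k$ and $C_k$ be the path and the cycle on $k$ vertices. Form $G_1$ from $P_8$, and $G_2$ from the disjoint union of $P_4$ and $C_4$, by adding an *apex* adjacent to all eight vertices. In each graph, call the endpoints of the path *ends*, their neighbors on the path *links*, and the four remaining non-apex vertices *inner*. Both graphs have the following data.

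| Type | Number | Degree | Degrees of neighbors |
|---|---|---|---|
| apex | 1 | 8 | 2, 2, 3, 3, 3, 3, 3, 3 |
| end | 2 | 2 | 3, 8 |
| link | 2 | 3 | 2, 3, 8 |
| inner | 4 | 3 | 3, 3, 8 |

We check that $e_v^\alpha$ depends only on the type of $v$, and not on the graph.

— *Let $\alpha\ge2$, or let $v$ be the apex.* The ego-network is the whole graph, and all distances are at most two. The table gives the degrees at distances zero and one. Removing them from the common degree multi-set leaves the degrees at distance two.

— *Let $\alpha=1$, with $v$ not the apex.* Neither graph has a triangle avoiding the apex. Hence an end has encoding $\{\!\{(0,2),(1,2)^2\}\!\}$, and a link or inner vertex has encoding $\{\!\{(0,3),(1,3),(1,2)^2\}\!\}$.

Thus $G_1\equiv^\alpha_{\mathrm{IGEL}}G_2$ for every $\alpha$.

By the last column of the table, the colors after one round of 1-WL are exactly the four types. In $G_2$ the two links are adjacent, so each sees the neighbor colors $\{\!\{\text{apex, end, link}\}\!\}$. In $G_1$, the only degree-three vertices adjacent to an end are the links, and they see $\{\!\{\text{apex, end, inner}\}\!\}$. The histograms therefore differ after the second round. ∎

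This argument uses only the colors of neighbors, so it also applies to the variant of 1-WL in [3, Algorithm 1]. The proof in [3, Appendix C] breaks down when it flattens nested multi-sets of degrees, since flattening forgets which neighbor contributed which degrees.

*Proof of Lemma 2.* The unique pair at distance zero in $e_v^\alpha$ is $(0,d_G(v))$, so $e_v^\alpha$ determines the initial 1-WL color. By induction, the colors obtained from $e_v^\alpha$ determine the 1-WL colors in every round.

For strictness, compare $C_6$ with two disjoint triangles. Both are 2-regular on six vertices, so 1-WL does not distinguish them. At depth one, the pair $(1,1)$ occurs only in the encoding of $C_6$. At every larger depth, only $C_6$ has pairs with distance two. ∎
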